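\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Wo}{\widehat W}
\newcommand{\cF}{\mathcal F}

\title{Trucks to the Slow Lane:\\
Heavy-Traffic Optimal Dispatching to Processor-Sharing Servers\\
for Known, Finite-Variance Job Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many server farms each server runs Processor-Sharing (PS), so the only decision is where to send each arriving job. Heavy-traffic optimal size-aware dispatchers are known for Shortest-Remaining-Processing-Time servers and for First-Come-First-Served servers. We solve the problem for PS servers, assuming Poisson arrivals, i.i.d.\ job sizes of finite variance, and a fixed set of servers with arbitrary speeds. As load approaches capacity, the optimal mean response time is asymptotically $K$ times that of a single pooled PS server. The constant $K$ is explicit, and $K<1$ unless all jobs have the same size. A simple online policy attains it without feedback from the servers. The matching lower bound holds even for dispatchers that know the entire future. We also settle, in heavy traffic, the PS case of a conjecture of Grosof, Scully, and Harchol-Balter. For $k$ identical servers and sizes with a finite moment of order above two, their guardrails make every online policy match the pooled server. This beats random dispatching by a factor of $k$, but misses the optimum by the factor $1/K$, which can be arbitrarily close to $k$.
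\end{abstract}

\section{Introduction}

A load balancer sends each arriving job, immediately and irrevocably, to one of $k$ servers. Its designer often has no control over what happens next. A typical web server time-shares among its open requests, which is why Processor-Sharing (PS) is the standard model for such servers~\cite{gupta,book}. This leaves one question:
\begin{quote}
If the servers run PS, how small can a dispatcher that knows job sizes make the mean response time, and how should it do so?
\end{quote}
We assume Poisson arrivals and i.i.d.\ job sizes distributed as $X$, with finite variance. The server speeds are fixed and sum to $1$. We study the heavy-traffic limit, in which the load $\rho$ tends to $1$.

The question has been answered for two other scheduling policies, and the answers point in opposite directions. For Shortest-Remaining-Processing-Time (SRPT) servers, Grosof, Scully, and Harchol-Balter~\cite{guardrails} show that it is optimal to spread the jobs of every size evenly. They enforce this with constraints called \emph{guardrails}, and they conjecture that guardrails also help PS servers~\cite[Section~6.3]{guardrails}. For First-Come-First-Served (FCFS) servers, Xie, Grosof, and Scully~\cite{card} show that it is optimal to collect the large jobs in one long queue.

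We give the answer for PS. Let $\mu$ be the speed of the slowest server. Consider the largest jobs that together carry a fraction $\mu$ of the load. We call them \emph{trucks}, and we let $Y$ be the size of a random truck. The optimal mean response time is asymptotic to
\begin{equation}\label{eq:K}
K\cdot\frac{\E[X]}{1-\rho},
\qquad\text{where}\qquad
K=\frac{\E[X^2]/\E[X]}{\E[Y^2]/\E[Y]}.
\end{equation}
Here $\E[X]/(1-\rho)$ is the mean response time of a \emph{pooled} PS server of speed $1$. The optimum is attained by sending the trucks to the slowest server and keeping all the other servers busy with short queues.

For an example, take ten identical servers and the Bounded Pareto distribution simulated in~\cite{guardrails}. Relative to the pooled server, the limiting mean response time is $10$ under random dispatching, $1$ under guardrails, and about $0.101$ at the optimum.

The main difficulty is the lower bound. No dispatcher can hold less work than the pooled server, so a good dispatcher must store that work in few jobs. Under FCFS, a waiting job stores exactly its size. Under PS, every job is partly served, and the work per job depends on the \emph{timing} of the server's input. For instance, a busy PS server with a steady input of Erlang-2 jobs of mean $2$ stores $3/2$ units of work per job. If the same jobs arrive in large isolated batches, the ratio of mean work to mean number of jobs rises to $8/5$. A dispatcher can create bursts, order them by size, and move the backlog from one server to another. We must show that no such scheme improves on~\eqref{eq:K}.

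Our contributions, under the assumptions above, are as follows.
\begin{itemize}
\item We prove that \eqref{eq:K} is an asymptotic lower bound for every way of assigning jobs to servers, including assignments made with knowledge of all future arrivals (Theorem~\ref{thm:lower}).
\item We prove that an online policy, \emph{Metered} dispatching, attains this bound (Theorem~\ref{thm:metered}). It is a counter-based variant of the policy of~\cite{card}, defined in Section~\ref{sec:policy}.
\item For identical servers and $\E[X^p]<\infty$ for some $p>2$, we prove that every online policy with guardrails matches the pooled PS server in heavy traffic (Theorem~\ref{thm:guard}).
\end{itemize}
Section~\ref{sec:summary} states the theorems and discusses earlier work. Section~\ref{sec:analysis} proves them, and Section~\ref{sec:practical} evaluates $K$ and discusses consequences.

\section{Metered Dispatching}\label{sec:policy}

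Let the speeds be $\mu_1\ge\dots\ge\mu_k=\mu>0$, with $k\ge2$ and $\sum_s\mu_s=1$. Let $\lambda$ be the arrival rate, and put $\rho=\lambda\E[X]<1$ and $\eps=1-\rho$.

\subsection{What are Trucks?}

To allow atoms in the size distribution, write each size as $X=F^{-1}(U)$, where $F^{-1}$ is the quantile function and $U$ is uniform on $(0,1)$. We call $U$ the job's \emph{percentile}. A dispatcher obtains it from the size by breaking ties at random. Define $u^*\in(0,1)$ and $\theta>0$ by
\[
\E[X;\,U>u^*]=\mu\,\E[X],\qquad \theta=F^{-1}(u^*).
\]
A truck is a job with $U>u^*$, and $Y$ has the law of $X$ given $U>u^*$. Trucks have size at least $\theta$, and all other jobs have size at most $\theta$.

\subsection{The Policy}

Sending exactly the trucks to server $k$ would give every server Poisson input, and so a queue of order $1/\eps$. Instead, we use the jobs near the boundary $u^*$ to smooth the input of servers $1,\dots,k-1$.

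\begin{definition}[Metered dispatching]
Let $\beta=\sqrt\eps$, and suppose $\rho$ is large enough that $(1+\beta)(1-\mu)<\rho$. Choose $u_-<u_+$ with
\[
\lambda\E[X;\,U\le u_\pm]=(1\pm\beta)(1-\mu).
\]
A job is \emph{small} if $U\le u_-$, \emph{medium} if $u_-<U\le u_+$, and \emph{large} otherwise. For each $s<k$, the dispatcher keeps the counter
\[
G_s(t)=(\text{work sent to $s$ during }[0,t])-(1-\eps^2)\mu_s t ,
\]
which may be negative. Each small or medium job independently draws a \emph{candidate} server $s<k$, with probability $\mu_s/(1-\mu)$.
\begin{itemize}
\item A small job goes to its candidate.
\item A medium job goes to its candidate $s$ if $G_s\le0$, and to server $k$ otherwise.
\item A large job goes to server $k$.
\end{itemize}
\end{definition}

Both $u_-$ and $u_+$ tend to $u^*$ as $\rho\to1$.

\section{Technical Summary}\label{sec:summary}

\subsection{System Model}

Job $j$ arrives at time $t_j$ and has size $x_j$. The times form a Poisson process of rate $\lambda$. The sizes are i.i.d.\ copies of $X>0$, independent of the times, and $\E[X^2]<\infty$. The system starts empty at time $0$, and jobs never migrate. When server $s$ holds $N_s(t)$ jobs, it serves each at rate $\mu_s/N_s(t)$.

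An \emph{assignment} is any map from jobs to servers. An \emph{offline} policy may choose the assignment using the whole arrival sequence. An \emph{online} policy places each job using only the past, the job's size, and independent randomness. With $N=\sum_sN_s$, we define mean response time through Little's law:
\[
\E[T]=\frac1\lambda\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\E[N(t)]\,dt .
\]
In heavy traffic, $\lambda\uparrow1/\E[X]$ while $X$ and the speeds stay fixed. Policies may depend on $\rho$.

For a positive random variable $Z$, the \emph{excess} $Z_e$ has density $\Pr\{Z>r\}/\E[Z]$. We write
\[
R(Z)=\E[Z_e]=\frac{\E[Z^2]}{2\E[Z]},
\qquad\text{so that}\qquad
K=\frac{R(X)}{R(Y)}=\frac{\mu\,\E[X^2]}{\E[X^2;\,U>u^*]} .
\]
The last expression shows that $K>\mu$. Also $K\le1$, with equality only for constant $X$, because $2R(X)$ and $2R(Y)$ are the load-weighted mean sizes of all jobs and of trucks.

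Finally, we recall guardrails~\cite{guardrails}, for identical servers. Let $c=1+1/(1+\ln(1/\eps))$. A job of size $x$ has \emph{rank} $\lfloor\log_cx\rfloor$. A counter $G_s^q$ increases by the size of each rank $q$ job sent to server $s$. It changes otherwise only when $s$ becomes empty, at which point it may be decreased. A policy is \emph{guarded with tightness $g\ge1$} if $|G_s^q-G_{s'}^q|\le gc^{q+1}$ at all times, for all $s$, $s'$, and $q$.

\subsection{Theorem Overview}

Our main result is the lower bound.

\begin{theorem}\label{thm:lower}
Fix the speeds and a size distribution with $\E[X^2]<\infty$. There is a deterministic function $K(\rho)$, tending to $K$ as $\rho\to1$, such that at load $\rho$, almost surely, every assignment satisfies
\[
\liminf_{\tau\to\infty}\frac1\tau\int_0^\tau N(t)\,dt\ge\frac{K(\rho)}{1-\rho}.
\]
In particular, $\E[T]\ge(K-o(1))\,\E[X]/(1-\rho)$ uniformly over all online and offline policies.
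\end{theorem}

Metered dispatching attains the bound.

\begin{theorem}\label{thm:metered}
For any fixed speeds and any size distribution with $\E[X^2]<\infty$,
\[
\lim_{\rho\to1}\,(1-\rho)\,\E[T]^{\mathrm{Metered}}=K\,\E[X].
\]
\end{theorem}

Guardrails attain the performance of the pooled server.

\begin{theorem}\label{thm:guard}
Suppose all speeds equal $1/k$ and $\E[X^p]<\infty$ for some $p>2$. For every online guarded policy with constant tightness,
\[
\lim_{\rho\to1}\,(1-\rho)\,\E[T]^{\mathrm{Guarded}}=\E[X].
\]
\end{theorem}

Under uniformly random dispatching to identical servers, each server is an M/G/1/PS queue, so $\E[T]^{\mathrm{Random}}=k\E[X]/(1-\rho)$~\cite{book}. The theorems therefore give the following comparison, in which $\E[T]^{\mathrm{OPT}}$ is the infimum over all offline policies.

\begin{corollary}\label{cor}
As $\rho\to1$, we have $\E[T]^{\mathrm{Metered}}/\E[T]^{\mathrm{OPT}}\to1$ under the assumptions of Theorem~\ref{thm:metered}. Under those of Theorem~\ref{thm:guard},
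\[
\frac{\E[T]^{\mathrm{Random}}}{\E[T]^{\mathrm{Guarded}}}\to k,
\qquad
\frac{\E[T]^{\mathrm{Guarded}}}{\E[T]^{\mathrm{OPT}}}\to\frac1K ,
\]
so guardrails are heavy-traffic optimal for PS servers if and only if $X$ is constant.
\end{corollary}

\subsection{Relationship to Prior Work}

Dispatching to PS servers goes back at least to Bonomi~\cite{bonomi}. Gupta, Harchol-Balter, Sigman, and Whitt~\cite{gupta} give an approximate analysis of Join-the-Shortest-Queue, and find in simulation that it is nearly insensitive to the size distribution and competitive with a greedy size-aware rule. Hyyti\"a, Virtamo, Aalto, and Penttinen~\cite{hyytia} derive size-aware heuristics by policy iteration. Ayesta, Gupta, and Verloop~\cite{ayesta} derive index heuristics in a slotted model. Altman, Ayesta, and Prabhu~\cite{altman} find the best \emph{static} size-based policy. With identical servers, a static policy cannot beat random dispatching, since each server is then an M/G/1/PS queue whose mean length is a convex function of its load alone. To our knowledge, no earlier work gives an asymptotically tight lower bound for dynamic size-aware dispatching to PS servers with general job sizes.

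The closest work is that of Xie, Grosof, and Scully~\cite{card}, who solve the heavy-traffic problem for online dispatching to identical FCFS servers. The design of Metered dispatching is theirs in its essentials. Their CARD policy, which builds on size-interval assignment~\cite{sita}, has one long queue, the same limiting size cutoff, and medium jobs that regulate the other queues. We replace its workload threshold by a counter, in the spirit of~\cite{guardrails}, which shortens the analysis. Their lower bound uses a quadratic function of the server workloads. That suffices under FCFS, where a job's delay is determined by the workload it finds. Under PS, delay depends on the individual remaining sizes and on later dispatching decisions. Our lower bound rests on two new inequalities, Lemma~\ref{lem:server}(a) and Lemma~\ref{lem:cross}.

For a single PS queue with renewal input, it is known that work is asymptotically $R(X)$ times queue length~\cite{grishechkin,gromoll}. Lemma~\ref{lem:upper} gives a time-average form of one direction of this relation for controlled input. The time change in Lemma~\ref{lem:server} is standard for PS queues, and the accounting of delay by pairs of jobs is familiar from competitive analysis~\cite{mpt}. The first inequality in the proof of Lemma~\ref{lem:guard} is the counter argument of~\cite[Lemma~1]{guardrails}.

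\section{Analysis of Dispatching to PS Servers}\label{sec:analysis}

\subsection{Preliminaries and Notation}

We write $x\wedge y$ and $x\vee y$ for the minimum and maximum. For a horizon $\tau$, let $\av f=\tau^{-1}\int_0^\tau f(t)\,dt$. Sums over arrivals run over $t_j\in[0,\tau]$. A horizon is \emph{quiet} if $N(\tau)\le\tau^{1/3}$. Constants may depend on $X$, the speeds, and parameters fixed before $\rho$. They never depend on $\rho$, $\tau$, or the assignment.

A \emph{cutoff} is a number $L>\theta$ that is not an atom of $X$. Given $L$, a job is \emph{ordinary} if its size is at most $L$, and \emph{huge} otherwise. We use the following notation. State processes are right-continuous, and $0/0=0$.
\begin{itemize}
\item $r_i(t)$ is the remaining size of job $i$, and $a_i(t)$ is its service rate. Thus $\sum_ia_i\le1$.
\item $W_s$ is the work at server $s$, and $W=\sum_sW_s$.
\item $O_s$ is the set of ordinary jobs at $s$, and $O=\bigcup_sO_s$. The number of huge jobs at $s$ is $H_s$.
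\item For a function $\eta$ and a set $S$ of jobs, $\eta[S]=\sum_{i\in S}\eta(r_i)$.
\item $\Wo=\sum_{i\in O}r_i$ is the ordinary work, and $\rho_L=\lambda\E[X;\,X\le L]$ is the ordinary load.
\item $\cF$ is the set of nondecreasing $1$-Lipschitz functions on $[0,\infty)$ that vanish at $0$.
\item $\psi_Z(r)=\E[r\wedge Z]/\E[Z]$. This is the continuous distribution function of $Z_e$, so $\E[\psi_Z(Z_e)]=\frac12$.
\end{itemize}

\paragraph{Regularity of arrivals.}
We use the exponential supermartingale bound: if $S$ is a L\'evy process with $\E[e^{\gamma S(1)}]\le1$ for some $\gamma>0$, then
\begin{equation}\label{eq:lundberg}
\Pr\Bigl\{\sup_{u\ge0}S(u)>x\Bigr\}\le e^{-\gamma x}.
\end{equation}
Extend the arrival process to negative times. A process $Q\ge0$, defined for each $\rho$ near $1$, is \emph{negligible} if $Q(t)$ is a fixed function of the arrival process shifted by $t$, and $\E[Q(0)]=o(1/\eps)$. Then $\E\av Q=\E[Q(0)]$, and $\av Q\to\E[Q(0)]$ almost surely by the ergodic theorem.

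For a set $B$ of percentiles, let $A_B(J)$ count the arrivals in the time interval $J$ with percentile in $B$, and let $\lambda_B$ be their rate. For $\delta>0$ put
\[
Q_{B,\delta}(t)=\sup_J\Bigl(\bigl|A_B(J)-\lambda_B|J|\bigr|-\delta|J|\Bigr),
\]
where $J$ ranges over bounded intervals with right endpoint $t$. Since $\lambda_B\le1/\E[X]$, the bound \eqref{eq:lundberg} applies to both signs, with $\gamma$ depending only on $\delta$ and $\E[X]$. So $\E[Q_{B,\delta}(0)]=O(1)$, and $Q_{B,\delta}$ is negligible.

\paragraph{Delay functions.}
Call $f:[0,\tau]\to[0,\infty)$ a \emph{delay function} if $t+f(t)$ is nondecreasing and at most $\tau$. Then
\[
J_t=\{t'\in[0,t]:t'+f(t')>t\}
\]
is either empty or an interval with right endpoint $t$. For any collection of arrivals, with counting measure $A$, Fubini's theorem gives
\begin{equation}\label{eq:little}
\sum_jf(t_j)=\int_0^\tau A(J_t)\,dt,
\qquad
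\int_0^\tau f(t)\,dt=\int_0^\tau|J_t|\,dt .
\end{equation}
These identities compare what arrivals see with a time average, even when $f$ depends on the future.

\paragraph{Envelopes.}
The next definition says that a server's input is at most a steady stream with load $\sigma$ and size distribution $Z$, up to negligible bursts.

\begin{definition}\label{def:env}
Let $\sigma>0$ and $\E[Z^2]<\infty$. Server $s$ has \emph{envelope} $(\sigma,Z)$ if, for every cutoff $L$ and every $\delta>0$, there are a grid $0=b_0<\dots<b_m=L$ and numbers $\alpha_1,\dots,\alpha_m\ge0$ with the following properties.
\begin{itemize}
\item[(i)] For every $\phi\in\cF$, we have $\sum_\ell\alpha_\ell\,\phi(b_\ell)\le\sigma\E[\phi(Z)]/\E[Z]+\delta$.
\item[(ii)] For $\rho$ near $1$ there are negligible processes $Q_1,\dots,Q_m$ such that, whenever $s$ is nonempty throughout an interval $J$ with right endpoint $t$, at most $\alpha_\ell|J|+Q_\ell(t)$ jobs with size in $(b_{\ell-1},b_\ell]$ are sent to $s$ during $J$.
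\end{itemize}
\end{definition}

Here is the basic example. Let $u_0\in[0,1)$. Suppose that for each $u<u_0$, once $\rho$ is near $1$, server $s$ receives only percentiles above $u$. Then $s$ has envelope
\begin{equation}\label{eq:basic}
\Bigl(\frac{\E[X;\,U>u_0]}{\E[X]},\ (X\mid U>u_0)\Bigr).
\end{equation}
To see this, take a grid of mesh $h$, and let $B_\ell$ be the set of percentiles above $u$ whose size is in bin $\ell$. Then (ii) holds with $\alpha_\ell=\Pr\{U\in B_\ell\}/\E[X]+\delta'$ and $Q_\ell=Q_{B_\ell,\delta'}$. The error in (i) is at most $(h+(u_0-u)L)/\E[X]+mL\delta'$, which can be made less than $\delta$. Taking $u_0=0$ shows that \emph{every server has envelope $(1,X)$ under every assignment}, with the same grid and the same processes $Q_\ell$ for all assignments.

\subsection{Bounding Response Time: Key Steps}

For the lower bound, we show that no assignment stores much more than $R(Y)$ units of work per job. We split each remaining size as
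\begin{equation}\label{eq:split}
r=\E[(r-Y)^+]+\E[Y]\,\psi_Y(r)
\end{equation}
and bound the two parts by different arguments. The first part is controlled one server at a time, by part (a) of the following lemma. Part (b) is used for the upper bounds.

\begin{lemma}\label{lem:server}
Suppose server $s$ has envelope $(\sigma,Z)$. For every cutoff $L$ and $\delta>0$ there is a negligible process $Q$, a constant multiple of a sum of the processes in Definition~\ref{def:env}, such that for $\rho$ near $1$, all $\tau$, and all $\eta\in\cF$,
\begin{align*}
\text{(a)}\quad&\av{\eta[O_s]}\le\Bigl(\frac\sigma{\mu_s}\E[\eta(Z_e)]+\delta\Bigr)\av{N_s}+\av Q,\\
\text{(b)}\quad&(1-\delta)\av{N_s}\le\frac{2\sigma}{\mu_s}\av{\psi_Z[O_s]}+2\av{H_s}+\av Q .
\end{align*}
\end{lemma}

The second part of \eqref{eq:split} needs an argument that involves all servers at once. This is the heart of the lower bound.

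\begin{lemma}\label{lem:cross}
For every cutoff $L$ and $\delta>0$ there is a constant $C$ such that, almost surely, for every assignment and all sufficiently large quiet horizons,
\[
\av{\psi_Y[O]}\le\frac12\av N+\frac{1-\rho_L+\delta}{\mu\theta}\av\Wo+C .
\]
\end{lemma}

The next lemma turns a bound on ordinary work per job into a bound on the number of jobs. It shows that a dispatcher cannot hide the backlog in a few huge jobs.

\begin{lemma}\label{lem:lower}
Let $R_0>0$, and consider any class of assignments. Suppose that for every $\delta>0$ and every sufficiently large cutoff $L$, there is a deterministic $e(\rho)=o(1/\eps)$ such that for $\rho$ near $1$, almost surely, each assignment in the class satisfies
\[
\av\Wo\le(R_0+\delta)\av N+e(\rho)
\]
for all sufficiently large quiet horizons. Then, almost surely, each assignment in the class satisfies
\[
\eps\liminf_{\tau\to\infty}\av N\ge R(X)/R_0-o(1),
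\]
where the $o(1)$ term is a deterministic function of $\rho$.
\end{lemma}

Finally, we need a converse for servers whose envelope has load equal to their speed.

\begin{lemma}\label{lem:upper}
Under any online policy, $\mu_s\E\av{N_s}\le2\lambda\E\av{W_s}+2$. If in addition server $s$ has envelope $(\mu_s,Z)$ and $\sup_t\E[W_s(t)]=O(1/\eps)$, then, uniformly in $\tau$,
\[
R(Z)\,\E\av{N_s}\le\E\av{W_s}+o(1/\eps).
\]
\end{lemma}

We prove these lemmas and Theorem~\ref{thm:lower} in Section~\ref{sec:proofs}. Theorems~\ref{thm:metered} and~\ref{thm:guard} are proved in Sections~\ref{sec:metered} and~\ref{sec:guard}.

\subsection{Bounding Response Time: Proofs}\label{sec:proofs}

\subsubsection{Proof of Lemma~\ref{lem:server}}

Apply Definition~\ref{def:env} with error $\delta_0=\mu_s\delta/(L+2)$.

\emph{Part (a).} For $t\le\tau$ and $u>0$, let $t+D(t,u)$ be the first time $t''\ge t$ at which $s$ is empty, or $t''=\tau$, or $\int_t^{t''}\mu_s/N_s=u$. Then $D(\cdot,u)$ is a delay function, and $s$ is nonempty throughout each of its intervals $J_t$. We claim that
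\begin{equation}\label{eq:cs}
\av{D(\cdot,u)}\le\frac u{\mu_s}\av{N_s}.
\end{equation}
Take one busy period of $s$, cut off at $\tau$, and parametrize it by $v=\int(\mu_s/N_s)\,dt$. Let $n(v)$ be the number of jobs at $s$ at parameter $v$, with $n=0$ outside the busy period. Then $dt=n(v)\,dv/\mu_s$ and $D(t,u)=\mu_s^{-1}\int_0^un(v+w)\,dw$. Integrating over the busy period and using the Cauchy--Schwarz inequality,
\[
\int D(t,u)\,dt=\frac1{\mu_s^2}\int_0^u\!\!\int n(v)\,n(v+w)\,dv\,dw
\le\frac u{\mu_s^2}\int n(v)^2\,dv=\frac u{\mu_s}\int N_s(t)\,dt .
\]
Summing over busy periods proves \eqref{eq:cs}.

Let job $j$ be sent to $s$, with size in bin $\ell$. For $0<w<x_j$, its remaining size exceeds $w$ for a time $D(t_j,x_j-w)$ within $[0,\tau]$. So its contribution to $\int_0^\tau\eta[O_s]\,dt$ is
\[
\int_0^{x_j}\eta'(w)\,D(t_j,x_j-w)\,dw\le\int_0^{b_\ell}\eta'(w)\,D(t_j,b_\ell-w)\,dw .
\]
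By \eqref{eq:little}, property (ii), and \eqref{eq:cs}, the contribution of all such jobs to $\av{\eta[O_s]}$ is at most
\[
\int_0^{b_\ell}\eta'(w)\Bigl(\alpha_\ell\frac{b_\ell-w}{\mu_s}\av{N_s}+\av{Q_\ell}\Bigr)dw
\le\frac{\av{N_s}}{\mu_s}\,\alpha_\ell\int_0^{b_\ell}\eta(w)\,dw+L\av{Q_\ell}.
\]
The function $y\mapsto L^{-1}\int_0^{y\wedge L}\eta$ is in $\cF$. Hence (i) gives $\sum_\ell\alpha_\ell\int_0^{b_\ell}\eta\le\sigma\E[\eta(Z_e)]+L\delta_0$, and summing over $\ell$ proves (a).

\emph{Part (b).} Fix any class of jobs, and let $S(t)$ be the set of its members at server $s$. Then
\begin{equation}\label{eq:pairs}
\mu_s\int_0^\tau\frac{|S|^2}{N_s}\,dt\le2\sum_j\Bigl((\tau-t_j)\wedge\sum_{i\in S(t_j)}\bigl(r_i(t_j)\wedge x_j\bigr)\Bigr),
\end{equation}
where $j$ runs over the members sent to $s$, and $S(t_j)$ includes $j$. Indeed, $|S|^2$ is at most twice the number of pairs $(i,j)$ in $S$ with $t_i\le t_j$. The integral of $\mu_s/N_s$ over the time that such a pair is present is $r_i(t_j)\wedge x_j$. Also, for a fixed $j$, the integrands of all its pairs sum to at most $1$, which gives the bound $\tau-t_j$.

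Take $S=O_s$. The term of a job $j$ in bin $\ell$ is at most $f_\ell(t_j)$, where
\[
f_\ell(t)=(\tau-t)\wedge\sum_{i\in O_s(t)}\bigl(r_i(t)\wedge b_\ell\bigr).
\]
This is a delay function, since the sum jumps only upward and decreases at rate at most $1$. As $f_\ell\le W_s$, server $s$ is nonempty throughout each $J_t$. Apply \eqref{eq:little} and (ii), and then (i) with $\phi(y)=r_i\wedge y$. We obtain
\[
\mu_s\av{|O_s|^2/N_s}\le2\sigma\av{\psi_Z[O_s]}+2\delta_0\av{N_s}+2\sum_\ell\av{Q_\ell}.
\]
Since $|O_s|^2/N_s=(N_s-H_s)^2/N_s\ge N_s-2H_s$, this proves (b). \qed

\subsubsection{Proof of Lemma~\ref{lem:cross}}

Write $r=\xi(r)+\omega(r)$, where $\xi(r)=(r-\theta)^+$ and $\omega(r)=r\wedge\theta$. Let
\[
\kappa(r,y)=ry-\theta(r\wedge y)=(r\wedge y)\bigl((r\vee y)-\theta\bigr),
\]
and let $\kappa^+$ and $\kappa^-$ be its positive and negative parts. Our potential function is a sum over unordered pairs of distinct ordinary jobs:
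\[
\Phi=\sum_{\{i,j\}\subseteq O}\kappa^+(r_i,r_j)-\sum_s\frac\mu{\mu_s}\sum_{\{i,j\}\subseteq O_s}\kappa^-(r_i,r_j).
\]
The positive part is charged to all pairs, and the negative part only to pairs that share a server. This lets us bound the effect of an arrival without knowing where it is sent. Let $I=1-\sum_{i\in O}a_i\ge0$ be the capacity not spent on ordinary jobs. Below, $C_1$ and $C_2$ are constants.

\emph{Step 1: arrivals.} The potential does not jump at departures, because $\kappa(0,y)=0$. When an ordinary job $j$ arrives, $\Phi$ increases by at most $\sum_{i\in O(t_j-)}\kappa^+(r_i,x_j)$. We have
\[
\kappa^+(r,y)=
\begin{cases}
y\,\xi(r)&\text{if }y\le\theta,\\
y\,\xi(r)+y\,\omega(r)-\theta(r\wedge y)&\text{if }y\ge\theta.
\end{cases}
\]
Use the second line for trucks and the first for other jobs. Since $\Pr\{U>u^*\}\E[Y]=\mu\E[X]$,
\[
\lambda\E[\kappa^+(r,X);\,X\le L]\le\frac{\E[\kappa^+(r,X)]}{\E[X]}=\xi(r)+\mu\,\omega(r)-\mu\theta\,\psi_Y(r).
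\]
Lemma~\ref{lem:pasta} in Appendix~\ref{app} replaces the sum over arrivals by a time average, for every assignment. It gives
\begin{equation}\label{eq:up}
\frac1\tau\sum(\text{jumps of }\Phi)\le\av{\xi[O]+\mu\,\omega[O]-\mu\theta\,\psi_Y[O]}+\frac\delta2\av\Wo+C_1 .
\end{equation}

\emph{Step 2: service.} Between arrivals, $\Phi$ is continuous and piecewise smooth. Consider a pair with $r_i\le r_j$, and abbreviate $\xi_i=\xi(r_i)$. The following rates hold at almost every time.

If the jobs are at different servers, their term is $r_i\xi_j$. It decreases at rate
\[
a_i\xi_j+a_jr_i\mathbf 1\{r_j>\theta\}\ge a_i\xi_j+a_j\xi_i .
\]

If both are at server $s$, put $d_{ij}=\omega(r_i)+\omega(r_j)-\theta$. Then $\kappa(r_i,r_j)$ decreases at rate $(\mu_s/N_s)(\xi_i+\xi_j+d_{ij})$. When $r_j>\theta$, the pair's term is $\kappa$, and $d_{ij}\ge0$. When $r_j<\theta$, its term is $(\mu/\mu_s)\kappa$, and $\xi_i=\xi_j=0$. In both cases the term decreases at rate at least
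\[
a_i\xi_j+a_j\xi_i+\frac\mu{N_s}d_{ij}.
\]

Now sum over pairs. First,
\[
\sum_{\{i,j\}\subseteq O}(a_i\xi_j+a_j\xi_i)=(1-I)\,\xi[O]-\sum_{j\in O}a_j\xi_j\ge\xi[O]-I\Wo-L .
\]
Second, let $n_s=|O_s|$. Since $\omega[O_s]-\theta n_s/2\le\theta N_s/2$ and $n_s-1=N_s-(H_s+1)$,
\[
\frac1{N_s}\sum_{\{i,j\}\subseteq O_s}d_{ij}
=\frac{n_s-1}{N_s}\Bigl(\omega[O_s]-\frac{\theta n_s}2\Bigr)
\ge\omega[O_s]-\frac\theta2(N_s+1).
\]
The resulting inequality also holds for an empty server. Because $k\mu\le1$ and $\theta<L$, we conclude that
\begin{equation}\label{eq:down}
-\frac{d\Phi}{dt}\ge\xi[O]+\mu\,\omega[O]-\frac{\mu\theta}2N-I\Wo-2L .
\end{equation}

\emph{Step 3: balance.} We have $\Phi(0)=0$, and $|\Phi(\tau)|\le L^2N(\tau)^2=o(\tau)$ at quiet horizons. Comparing \eqref{eq:up} with \eqref{eq:down}, the terms $\xi[O]+\mu\,\omega[O]$ cancel, leaving
\begin{equation}\label{eq:bal}
\mu\theta\av{\psi_Y[O]}\le\frac{\mu\theta}2\av N+\av{I\Wo}+\frac\delta2\av\Wo+C_1+2L+1 .
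\end{equation}
It remains to bound $\av{I\Wo}$. The process $\Wo^2/2$ decreases at rate $(1-I)\Wo$, jumps by at least $x_j\Wo(t_j-)$ at each ordinary arrival, and is $o(\tau)$ at quiet horizons. Lemma~\ref{lem:pasta} therefore gives $\av{(1-I)\Wo}\ge(\rho_L-\delta/2)\av\Wo-C_2$. That is,
\[
\av{I\Wo}\le(1-\rho_L+\delta/2)\av\Wo+C_2 .
\]
Substituting into \eqref{eq:bal} proves the lemma. \qed

\subsubsection{Proof of Lemma~\ref{lem:lower}}

Let $W^1(t)$ be the work in an initially empty single server of speed $1$ with the same arrivals. Every assignment has $W\ge W^1$. Let $W^1_\infty$ have the stationary law of $W^1$. Since $\E[X^2]<\infty$, Kingman's theorem~\cite{kingman} says that $\eps W^1_\infty$ converges in distribution to an exponential variable of mean $R(X)$.

Let $W^H=W-\Wo$ be the huge work. Over its lifetime, job $i$ has $\int a_ir_i\,dt=x_i^2/2$, and $a_i\ge\mu/N$. So by the law of large numbers, almost surely, for all large $\tau$,
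\[
\av{W^H/N}\le\frac1{2\mu\tau}\sum_{j:\,x_j>L}x_j^2\le\zeta_L,
\qquad\text{where}\quad
\zeta_L=\frac{\E[X^2;\,X>L]}{\mu\E[X]} .
\]
For any $M>0$, we have $\eps\Wo\ge(\eps W^1\wedge M)-(\eps W^H\wedge M)$ and $\eps W^H\wedge M\le\sqrt{M\eps W^H}$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:hide}
\eps\av\Wo\ge\av{\eps W^1\wedge M}-\sqrt{M\zeta_L\,\eps\av N}.
\end{equation}

Fix an assignment in the class, and let $n=\eps\liminf_\tau\av N$. We may assume $n\le R(X)/R_0$. The lower limit is attained along quiet horizons. Indeed, along a sequence of horizons where $\av N$ is bounded, the set $\{t\le\tau:N(t)>(\tau/2)^{1/3}\}$ has measure $O(\tau^{2/3})$. So there is a quiet $\tau'\le\tau$ with $\tau'/\tau\to1$, and passing to $\tau'$ multiplies $\av N$ by at most $\tau/\tau'$.

Taking the limit along these quiet horizons in \eqref{eq:hide} and in the hypothesis,
\[
(R_0+\delta)\,n\ge\E[\eps W^1_\infty\wedge M]-\sqrt{M\zeta_LR(X)/R_0}-\eps\,e(\rho).
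\]
The right side is deterministic. Let $\rho\to1$, then $L\to\infty$, then $M\to\infty$, and finally $\delta\to0$. \qed

\subsubsection{Proof of Lemma~\ref{lem:upper}}

Apply \eqref{eq:pairs} to the huge jobs. The term of job $j$ is at most $W_s(t_j-)+x_j$. The policy is online, so Poisson arrivals see time averages~\cite{wolff}, and $x_j$ is independent of $W_s(t_j-)$. Therefore
\[
\mu_s\E\av{H_s^2/N_s}\le2\lambda\Pr\{X>L\}\,\E\av{W_s}+2 .
\]
The same argument for the class of all jobs gives the first claim. Under the additional hypotheses, these two bounds and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:huge}
\eps\,\E\av{N_s}\le C,\qquad
\eps\,\E\av{H_s}\le C\sqrt{\Pr\{X>L\}+\eps},
\end{equation}
with $C$ independent of $L$.

Fix $M>0$ with $\pi=\Pr\{Z>M\}>0$, and let
\[
\eta(r)=\E[Z]\,\psi_Z(r)-\pi\,(r\wedge M).
\]
Its derivative is $\Pr\{Z>r\}-\pi\mathbf 1\{r<M\}\in[0,1]$, so $\eta\in\cF$. Also $\E[\eta(Z_e)]=\E[Z]/2-\pi\E[Z_e\wedge M]$. We have $\pi W_s\ge\E[Z]\,\psi_Z[O_s]-\eta[O_s]$. Bounding the first term by Lemma~\ref{lem:server}(b) and the second by Lemma~\ref{lem:server}(a), with $\sigma=\mu_s$, gives
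\[
\pi\av{W_s}\ge\pi\,\E[Z_e\wedge M]\,\av{N_s}-(1+\E[Z])\bigl(\delta\av{N_s}+\av{H_s}+\av Q\bigr).
\]
Take expectations and use \eqref{eq:huge}. Since $\delta$ and $L$ are arbitrary,
\[
\E[Z_e\wedge M]\;\E\av{N_s}\le\E\av{W_s}+o(1/\eps)
\]
uniformly in $\tau$. As $M$ increases to the essential supremum of $Z$, $\E[Z_e\wedge M]\to R(Z)$. Since $\E\av{N_s}\le C/\eps$, the second claim follows. \qed

\subsubsection{Proof of Theorem~\ref{thm:lower}}

Let $\eta(r)=\E[(r-Y)^+]$. This function is in $\cF$ and vanishes on $[0,\theta]$. Above $\theta$, the density of $X_e$ is $\mu$ times that of $Y_e$. Hence, by \eqref{eq:split},
\[
\frac1\mu\E[\eta(X_e)]=\E[\eta(Y_e)]=R(Y)-\frac{\E[Y]}2 .
\]
Every server has envelope $(1,X)$ and speed at least $\mu$. Summing Lemma~\ref{lem:server}(a) over servers gives
\[
\av{\eta[O]}\le\Bigl(R(Y)-\frac{\E[Y]}2+\delta\Bigr)\av N+\av Q,
\]
where $Q$ is negligible and does not depend on the assignment. By \eqref{eq:split}, $\Wo=\eta[O]+\E[Y]\psi_Y[O]$. Adding $\E[Y]$ times the bound of Lemma~\ref{lem:cross}, we get, for large quiet horizons,
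\[
\Bigl(1-\frac{\E[Y](1-\rho_L+\delta)}{\mu\theta}\Bigr)\av\Wo\le(R(Y)+\delta)\av N+o(1/\eps).
\]
Now $1-\rho_L\le\eps+\E[X;\,X>L]/\E[X]$. So the coefficient on the left is arbitrarily close to $1$ when $\delta$ is small, $L$ is large, and $\rho$ is near $1$. Lemma~\ref{lem:lower} thus applies to the class of all assignments with $R_0=R(Y)$, which proves the first statement. The second follows from Fatou's lemma and $1/\lambda\ge\E[X]$. \qed

\subsection{Optimality of Metered Dispatching}\label{sec:metered}

We first show that metering moves almost all the work to server $k$ without wasting capacity.

\begin{lemma}\label{lem:metered}
Under Metered dispatching, uniformly in $t$,
\[
\E[W_s(t)]=O\bigl(\eps^{-1/2}\ln(1/\eps)\bigr)\quad\text{for }s<k,
\qquad
\E[W_k(t)]\le\frac{R(X)+o(1)}\eps .
\]
\end{lemma}

\begin{proof}
Take $\rho$ near $1$. Then $\eps^2\le\beta/2$, and all small and medium jobs have size at most the constant $b=F^{-1}((1+u^*)/2)$. Fix $s<k$.

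If $G_s(t)>0$, go back to the last time $G_s$ jumped above $0$. It was then at most $b$, and since then $s$ has received only small jobs, which bring it load $(1-\beta)\mu_s$. If $G_s(t)<0$, go back to the last time it equaled $0$. Since then $s$ has received all small and medium jobs with candidate $s$, which bring load $(1+\beta)\mu_s$.

Reversing time from $t$, each of $G_s(t)-b$ and $-G_s(t)$ is therefore at most the supremum of a L\'evy process $S$ with mean drift at most $-\beta\mu_s/2$. Its jumps have absolute size at most $b$ and total load at most $2\mu_s$. Using $e^z\le1+z+z^2$ for $|z|\le1$,
\[
\ln\E[e^{\gamma S(1)}]\le-\frac{\gamma\beta\mu_s}2+2\gamma^2b\mu_s=0
\qquad\text{for }\gamma=\frac\beta{4b}.
\]
By \eqref{eq:lundberg}, $\Pr\{|G_s(t)|>b+x\}\le2e^{-\gamma x}$ for all $t$ and all $x\ge0$.

Define
\[
\Gamma_s(t)=\sup_{0\le t'\le t}\bigl(|G_s(t')|-\eps^2\mu_s(t-t')\bigr).
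\]
Set $G_s=0$ at negative times. As $G_s(t)+t$ is nondecreasing, $|G_s|$ on a unit interval exceeds its larger endpoint value by at most $1$. A union bound over the times $t,t-1,t-2,\dots$ gives
\[
\Pr\{\Gamma_s(t)>b+2+x\}\le\frac{2e^{-\gamma x}}{1-e^{-\gamma\eps^2\mu_s}} .
\]
Hence $\E[\Gamma_s(t)]=O(\eps^{-1/2}\ln(1/\eps))$.

Let $V_s(t',t]$ be the work sent to $s$ during $(t',t]$, and let $V=\sum_sV_s$. Every server satisfies $W_s(t)=\sup_{0\le t'\le t}(V_s(t',t]-\mu_s(t-t'))$. For $s<k$, the expression in the supremum is $G_s(t)-G_s(t')-\eps^2\mu_s(t-t')$. So $W_s(t)\le2\Gamma_s(t)$, which proves the first claim. For server $k$, the expression equals
\[
V(t',t]-\bigl(1-2\eps^2(1-\mu)\bigr)(t-t')+\sum_{s<k}\bigl(G_s(t')-G_s(t)-\eps^2\mu_s(t-t')\bigr).
\]
So $W_k(t)$ is at most $2\sum_{s<k}\Gamma_s(t)$ plus the work in an initially empty M/G/1 queue of speed $1-2\eps^2$ that receives all jobs. By the Pollaczek--Khinchine formula~\cite{book}, the latter has mean at most $\rho R(X)/(\eps-2\eps^2)$.
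\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:metered}]
For $s<k$, Lemma~\ref{lem:metered} and the first claim of Lemma~\ref{lem:upper} give $\E\av{N_s}=o(1/\eps)$. Server $k$ receives only percentiles above $u_-$, and $u_-\to u^*$. By \eqref{eq:basic}, it has envelope $(\mu,Y)$. Lemmas~\ref{lem:upper} and~\ref{lem:metered} then give
\[
R(Y)\,\E\av{N_k}\le\frac{R(X)+o(1)}\eps
\]
uniformly in $\tau$. Thus $\lambda\E[T]^{\mathrm{Metered}}\le(K+o(1))/\eps$. Theorem~\ref{thm:lower} gives the reverse inequality.
\end{proof}

\subsection{Asymptotic Behavior of Guardrails with PS Servers}\label{sec:guard}

\begin{lemma}\label{lem:guard}
Under the assumptions of Theorem~\ref{thm:guard}, every server has envelope $(1/k,X)$, and $\E[W(t)]\le(R(X)+o(1))/\eps$ uniformly in $t$.
\end{lemma}

\begin{proof}
Let $V_s^q(J)$ be the rank $q$ work sent to $s$ during $J$, and let $V^q=\sum_sV_s^q$. Suppose $s$ is nonempty throughout $J$. Then $G_s^q$ increases by exactly $V_s^q(J)$, while each $G_{s'}^q$ increases by at most $V_{s'}^q(J)$. The guardrail constraints at the two ends of $J$ give $V_s^q(J)\le V_{s'}^q(J)+2gc^{q+1}$. Averaging over $s'$,
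\begin{equation}\label{eq:fair}
V_s^q(J)\le\frac{V^q(J)}k+2gc^{q+1}.
\end{equation}

\emph{Envelope.} Dividing \eqref{eq:fair} by $c^q$, the number of rank $q$ jobs sent to $s$ during $J$ is at most $c/k$ times the number that arrive, plus $2gc$. Take a grid of mesh $h$ whose points are not atoms of $X$, and let $\delta'>0$. For the first bin we count all arrivals, taking $\alpha_1=1/\E[X]+\delta'$ and $Q_1=Q_{(0,1),\delta'}$.

For $\ell\ge2$, let $B_\ell$ be the set of percentiles whose size is in $(b_{\ell-1}/(1+\delta'),\,(1+\delta')b_\ell)$. Bin $\ell$ meets $O(1/\ln c)=O(\ln(1/\eps))$ ranks. Once $c\le1+\delta'$, all jobs of those ranks have percentile in $B_\ell$. Since $c\le2\le k$, property (ii) holds with
\[
\alpha_\ell=\frac{1+\delta'}k\Bigl(\frac{\Pr\{U\in B_\ell\}}{\E[X]}+\delta'\Bigr),
\qquad
Q_\ell=Q_{B_\ell,\delta'}+O(\ln(1/\eps)).
\]
As $\delta'\to0$, $\Pr\{U\in B_\ell\}\to\Pr\{b_{\ell-1}<X\le b_\ell\}$. So the error in (i) is at most $2h/\E[X]$ in this limit, uniformly over $\phi\in\cF$. Choosing $h$ and then $\delta'$ small gives (i).

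\emph{Work.} Let $y$ be a power of $c$ within a factor of $2$ of $\eps^{-2/p}$. Let $\widetilde W$ be the work in an initially empty single server of speed $1$ that receives all jobs, with each size at least $y$ multiplied by $k$. Call the modified size $\widetilde X$.

Let $J$ run from the start of the current busy period of $s$ up to time $t$. Use \eqref{eq:fair} for the ranks with $c^{q+1}\le y$, and $V_s^q\le V^q$ for the others. This gives
\[
W_s(t)=\sum_qV_s^q(J)-\frac{|J|}k\le\frac{\widetilde W(t)}k+\frac{2gcy}{c-1}.
\]
The last term is $o(1/\eps)$. Moreover $\E[X;\,X\ge y]\le\E[X^p]\,y^{1-p}=o(\eps)$. Hence $1-\lambda\E[\widetilde X]\sim\eps$, and $\E[\widetilde X^2]\to\E[X^2]$. Summing over $s$ and applying the Pollaczek--Khinchine formula to $\widetilde W$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:guard}]
By Lemma~\ref{lem:guard}, Lemma~\ref{lem:upper} applies to every server with $Z=X$. Summing over servers gives $\E\av N\le(1+o(1))/\eps$ uniformly in $\tau$.

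Conversely, Lemma~\ref{lem:server}(a) with $\eta(r)=r$ gives $\av\Wo\le(R(X)+\delta)\av N+\av Q$ for a negligible $Q$. Lemma~\ref{lem:lower} with $R_0=R(X)$, together with Fatou's lemma, yields $\lambda\E[T]^{\mathrm{Guarded}}\ge(1-o(1))/\eps$.
\end{proof}

\section{Practical Considerations}\label{sec:practical}

\subsection{How Large is the Gain?}

Table~\ref{tab} evaluates $K$ for identical servers. For Pareto sizes with tail index $\alpha>2$, the variable $Y$ is a scaled copy of $X$, and $K=k^{-1/(\alpha-1)}$. So the factor $1/K$ in Corollary~\ref{cor} approaches $k$ as $\alpha\downarrow2$. These are limiting values, and we make no claim about how quickly they are approached.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Size distribution & $k=2$ & $k=10$ & $k=100$\\
\midrule
Uniform on $(0,1)$ & 0.77 & 0.68 & 0.67\\
Exponential & 0.66 & 0.39 & 0.26\\
Pareto, $\alpha=3$ & 0.71 & 0.32 & 0.10\\
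Bimodal: $1$ w.p.\ $99.95\%$, $1000$ otherwise & 0.50 & 0.33 & 0.33\\
Bounded Pareto, $\alpha=1.5$, range $[1,10^6]$ & 0.50 & 0.10 & 0.011\\
\bottomrule
\end{tabular}
\caption{The optimal constant $K$. On the same scale, guardrails have constant $1$ and random dispatching has constant $k$. The last two distributions are those simulated in~\cite{guardrails}.}
\label{tab}
\end{table}

\subsection{What the Dispatcher Needs to Know}

Metered dispatching uses job sizes, the size distribution, the load, a clock, and $k-1$ counters. It never queries a server. By Theorem~\ref{thm:lower}, neither exact server states nor advance notice of arrivals can improve its leading constant. That constant depends on the speeds only through the slowest server's share $\mu$ of the total capacity.

\subsection{PS versus FCFS at the Servers}

A single PS server beats a single FCFS server exactly when the squared coefficient of variation $C_X^2$ exceeds $1$~\cite{book}. Under optimal dispatching, the test involves only the trucks. For identical FCFS servers and finite variance, the optimal online mean response time is asymptotic to $(\E[X]/\E[Y])\,R(X)/\eps$~\cite[Theorems~3.1 and~3.3]{card}. By Theorems~\ref{thm:lower} and~\ref{thm:metered}, the ratio of the PS optimum to the FCFS optimum tends to
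\[
\frac{\E[Y]}{R(Y)}=\frac2{1+C_Y^2}.
\]
For the Bimodal distribution of Table~\ref{tab} with ten servers, $C_X^2$ exceeds $200$, but $Y$ is constant. In the limit, the optimum with FCFS servers is then half the optimum with PS servers.

\section{Conclusion}

For Poisson arrivals, known job sizes of finite variance, and a fixed set of PS servers, we have found the optimal heavy-traffic mean response time and an online policy that attains it. For identical servers and a slightly stronger moment condition, guardrails pool PS servers, which confirms the benefit conjectured in~\cite{guardrails}. With PS servers, however, a dispatcher can do better than pooling whenever job sizes vary.

We have not treated three natural cases. The conjecture of~\cite{guardrails} also mentions Foreground-Background servers, while our lemmas rely on the equal service rates of PS. With infinite variance, the backlog can reside in a few huge jobs, and the proof of Lemma~\ref{lem:lower} does not apply. Finally, our results do not identify a good policy at moderate load.

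\appendix

\section{Arrival Averages for Offline Assignments}\label{app}

An offline dispatcher can correlate the current state with future arrivals, so arrivals need not see time averages. They nearly do so for the two slowly varying quantities used in Lemma~\ref{lem:cross}.

\begin{lemma}\label{lem:pasta}
Let $\phi(r,y)$ be either $ry$ or $\kappa^+(r,y)$, and put $\bar\phi(r)=\lambda\E[\phi(r,X);\,X\le L]$. For every cutoff $L$ and $\delta>0$ there is a constant $C$ such that, almost surely, for every assignment and all sufficiently large quiet horizons,
\[
\Biggl|\frac1\tau\sum_{j:\,x_j\le L}\ \sum_{i\in O(t_j-)}\phi\bigl(r_i(t_j),x_j\bigr)-\av{\bar\phi[O]}\Biggr|\le\delta\av\Wo+C .
\]
\end{lemma}

\begin{proof}
First let $\chi\in\cF$, let $B$ be a set of percentiles, and let $\delta'>0$. The function $f_0(t)=\frac12\chi[O(t-)]$ jumps only upward and decreases at rate at most $\frac12$. So $f(t)=f_0(t)\wedge(\tau-t)$ is a delay function, and \eqref{eq:little} gives
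\[
\Biggl|\frac1\tau\sum_{j:\,U_j\in B}f(t_j)-\lambda_B\av f\Biggr|\le\delta'\av f+\av{Q_{B,\delta'}} .
\]

We have $f_0(t)\le f_0(\tau)+(\tau-t)/2$, and $f_0(\tau)\le L\tau^{1/3}/2$ at a quiet horizon. Hence $f$ and $f_0$ differ only on $[\tau-L\tau^{1/3},\tau]$, and there by at most $L\tau^{1/3}/2$. By the law of the iterated logarithm, this interval almost surely contains $o(\tau^{2/3})$ arrivals. Replacing $f$ by $f_0$ therefore changes both the sum and the integral by $o(\tau)$. Since $\E[Q_{B,\delta'}(0)]=O(1)$, there is a constant $C'$ such that for large quiet horizons,
\begin{equation}\label{eq:pasta}
\Biggl|\frac1\tau\sum_{j:\,U_j\in B}\chi[O(t_j-)]-\lambda_B\av{\chi[O]}\Biggr|\le\delta'\av\Wo+C' .
\end{equation}
The exceptional null set depends only on the arrival process.

For both choices of $\phi$, we have $\phi(\cdot,y)/L\in\cF$ when $y\le L$, and $|\phi(r,y)-\phi(r,y')|\le r|y-y'|$. Divide $(0,L]$ into $m$ equal bins, and round the second argument of $\phi$ up to the right endpoint $b_\ell$ of its bin. This changes $\av{\bar\phi[O]}$ by at most $(L/m)\lambda\av\Wo$. By \eqref{eq:pasta} with $\chi(r)=r$, it changes the normalized sum over arrivals by at most $(L/m)((\lambda+\delta')\av\Wo+C')$.

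After rounding, apply \eqref{eq:pasta} to each bin with $\chi=\phi(\cdot,b_\ell)/L$. The total error is at most a constant plus
\[
\Bigl(\frac{L(2\lambda+\delta')}m+mL\delta'\Bigr)\av\Wo .
\]
As $\lambda\le1/\E[X]$, we can choose $m$ and then $\delta'$, independently of $\rho$, so that this coefficient is at most $\delta$.
\end{proof}

\end{document}
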